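\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}
\newtheorem{assumption}{Assumption}
\let\hat\widehat
\let\tilde\widetilde
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}
\def\bone{\beta_{\underline{1}}}
\def\hbone{\hat{\beta}_{\underline{1}}}
\def\ip#1#2{\langle #1,#2\rangle}
\def\pf{\noindent{\bf Proof:} }
\def\step#1{\medskip\noindent{\it #1}}

\title{On the Estimation of a Single Coefficient\\ in Group Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf ABSTRACT}
\end{center}

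\begin{quote}
{\small We ask how accurately one coefficient can be estimated in a
linear model with $p\geq n$ groups of $d$ variables each, of which
$s\ll\sqrt p$ are relevant. The design is Gaussian with an unknown,
well-conditioned covariance. The known error bound for the de-biased
group Lasso is $n^{-1/2}+s(d+\log p)/n$. We prove that the minimax
rate is
$$n^{-1/2}+s\sqrt{(d+\log p)\log p}\,/n ,$$
so root-$n$ inference remains possible with far more than $\sqrt n$
nonzero coefficients in unknown positions. When $d$ grows like a power
of $n$ below $\sqrt n$, we construct a polynomial-time estimator whose
error is, up to logarithmic factors,
$$n^{-1/2}+\min\Bigl\{\frac{s^2d}{n^{3/2}},\
\frac{s^{4/3}d^{3/4}}{n^{7/6}},\ \frac{sd^{3/4}}{n}\Bigr\},$$
and we prove a lower bound for low-degree polynomials that matches
each of these exponents. Thus the root-$n$ threshold $s^2d\approx n$
is reached in polynomial time. Just beyond it a
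statistical--computational gap opens, in the low-degree sense, for a
single regression coefficient. There is no such gap when the groups
have bounded size.}
\end{quote}

\vspace{0.2in} {\bf \noindent Keywords:} group sparsity, de-biased
group Lasso, root-$n$ consistency, $\ell_\infty$-consistency, minimax
rates, semidefinite programming, low-degree polynomials

\section{Introduction}

Suppose that we have $n$ independent observations from the linear
model
\begin{equation}\label{eq.model}
Y=X\beta+\epsilon=\sum_{j=1}^{p}X_j\beta_j+\epsilon,\qquad
\epsilon\sim\mathcal N(0,\sigma^2I_n).
\end{equation}
The $m=pd$ variables are divided into $p$ known groups of size $d$, so
that $X_j$ is an $n\times d$ matrix and $\beta_j\in\R^d$. The rows of
$X$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of $\epsilon$.
The covariance $\Sigma$ is unknown, and we assume only that it is well
conditioned. The set $S=\{j:\beta_j\neq0\}$ of relevant groups has at
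most $s$ elements. All of $p$, $d$ and $s$ may grow with $n$. The
target is one scalar entry of $\beta$, say the first, which we denote
by $\bone$. One may think of it as a treatment effect, and of the
groups as candidate sets of controls.

For ungrouped variables ($d=1$) this problem is well understood when
$s\ll\sqrt p$. Correcting the bias of the Lasso \cite{Tib} gives an
estimator with error $n^{-1/2}+s\log p/n$ \cite{ZZ,vdG,JM}. The second
term is the square of the $\ell_2$ rate for the whole vector. Cai and
Guo \cite{CG} showed that it cannot be improved when $\Sigma$ is
unknown. In particular, the optimal rate is achieved in polynomial
time. Computational barriers in sparse regression have been found for
other problems: for ill-conditioned designs \cite{ZWJ,KKMR}, and
recently for testing linear functionals with general loading vectors
\cite{XH}.

For grouped variables, the standard estimators are the group Lasso
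\cite{YL} and its $\ell_1$-$\ell_q$ relatives. Liu and Zhang \cite{LZ}
analyzed this family with growing group size. Their theme was that the
theory of the Lasso extends to large groups, and they left open the
optimal rates in norms other than $\ell_1$. The $\ell_2$ rate is now
known to be $\sqrt{s(d+\log p)/n}$ \cite{HZ,LPVT}. Inference under
group sparsity is studied in \cite{MZ,ZM,CZZ}. The closest of these
works is that of Mitra and Zhang \cite{MZ}, who de-bias the group
Lasso. Their remainder is again the square of the $\ell_2$ rate, and
accordingly they require $s(d+\log p)=o(\sqrt n)$. If $S$ were known,
least squares would require only $sd=o(n)$. To our knowledge, it has
not been determined where between these two conditions the truth lies.

We settle this question, and find that for individual coefficients the
analogy with the Lasso fails in two ways. First, the optimal remainder
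is smaller than the squared $\ell_2$ rate. It is the geometric mean of
that quantity and $s\log p/n$, the cost of searching for the support.
Root-$n$ estimation is possible exactly when
$s^2(d+\log p)\log p=O(n)$. Second, computation becomes an obstacle.
We give polynomial-time estimators that reach the root-$n$ threshold
and, beyond it, improve the remainder of the de-biased group Lasso by
a factor between $d^{1/4}$ and $d^{1/2}$, up to logarithms. We then
prove that the remaining distance to the minimax rate cannot be closed
by tests based on low-degree polynomials.

Section \ref{sec.prelim} gives the assumptions, a summary of the
results and three preliminary lemmas. Section \ref{sec.minimax}
determines the minimax rate. Section \ref{sec.poly} constructs the
polynomial-time estimators, and Section \ref{sec.low} proves the
matching lower bound. Section \ref{sec.disc} discusses what remains
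open.

\section{Group Sparse Regression with Unknown Covariance}\label{sec.prelim}

Fix $M>1$ and $0<\eta<1/4$. The letters $c,C$ denote positive
constants depending only on $M$ and $\eta$, and $n$ is assumed large.
We write $L=\log p$, and $e$ for the first coordinate vector, so that
$\bone=\ip e\beta$. The norm $\|\cdot\|$ is the Euclidean or operator
norm. For a set $T$ of groups, $x_T$ is the restriction of $x$ to
these groups, padded with zeros when convenient. The parameter space
is
$$
\Theta=\bigl\{(\beta,\Sigma,\sigma):\ |S|\leq s,\ \ \|\beta\|\leq n,\ \
M^{-1}I\preceq\Sigma\preceq MI,\ \ 1/2\leq\sigma\leq1\bigr\}.
$$
The bound on $\|\beta\|$ serves only to limit the number of iterations
of our algorithms. Estimators may use $s$, $M$ and $\eta$. The
statistical and computational results use the following two
assumptions, respectively.

\begin{assumption}\label{a1}
$p\geq n$, $2\leq s\leq p^{1/2-\eta}$, and $s(d+L)\leq c_0n$ for a
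sufficiently small constant $c_0$.
\end{assumption}

\begin{assumption}\label{a2}
$n\leq p\leq n^{1/\eta}$, $n^\eta\leq d\leq n^{1/2-\eta}$, and
$sd\leq n^{1-\eta}$.
\end{assumption}

\begin{definition}(Risk) The risk of an estimator $\hbone$ is the
smallest $r$ such that $\P(|\hbone-\bone|>r)\leq1/4$ throughout
$\Theta$. The minimax risk $R^*$ is its infimum over all estimators.
\end{definition}

\begin{definition}(Low-degree indistinguishability) Let $\P$ and $\Q$
be two sequences of laws of $(X,Y)$. We say that $\P$ is
indistinguishable from $\Q$ at degree $k_n$ if
$|\E_\P F-\E_\Q F|\leq o(1)\sqrt{\Var_\Q F}$, uniformly over all
polynomials $F$ of degree at most $k_n$ in the entries of $(X,Y)$.
\end{definition}

To describe the rates, put
\begin{equation}\label{eq.tau}
\chi=\frac{s\sqrt d}{n},\qquad
\tau=\frac{sd^{3/4}}{n\sqrt\omega}=\sqrt{\frac{sd}{n}}\sqrt{\frac\chi\omega},
\end{equation}
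where $\omega\in[1,\sqrt d]$ is defined in the table below. Note that
$\tau\geq\chi$. The table summarizes our results under Assumptions
\ref{a1} and \ref{a2}, ignoring logarithmic factors. Its last two
columns give the orders of $n^{-1/2}+\chi$ and $n^{-1/2}+\tau$.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
Sparsity & $\omega$ & Minimax & Polynomial time &\\ \hline
$s^2\leq n/d$ & $\sqrt d$ & $n^{-1/2}$ & $n^{-1/2}$ & (R1)\\
$n/d\leq s^2\leq n/d^{3/4}$ & $n/(s^2\sqrt d)$ & $s\sqrt d/n$ & $s^2d/n^{3/2}$ & (R2)\\
$n/d^{3/4}\leq s^2\leq n$ & $(n/s^2)^{1/3}$ & $s\sqrt d/n$ & $s^{4/3}d^{3/4}/n^{7/6}$ & (R3)\\
$s^2\geq n$ & $1$ & $s\sqrt d/n$ & $sd^{3/4}/n$ & (R4)
\end{tabular}
\end{center}

\begin{remark}
Take $d=n^{1/5}$, the example considered in \cite{LZ}. The existing
condition for root-$n$ inference is $s\ll n^{3/10}$, and ours is
$s\ll n^{2/5}$. At $s=\sqrt n$, the de-biased group Lasso bound is
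$n^{-0.3}$, the polynomial-time rate is $n^{-0.35}$, and the minimax
rate is $n^{-0.4}$.
\end{remark}

The first lemma is the standard bound for a sample covariance matrix
\cite[Sections 4.6--4.7]{Ver}, applied to the concatenation of two
vectors.

\begin{lemma}\label{lem.cov}
Let $x\in\R^r$ and $x'\in\R^{r'}$ be centered and jointly Gaussian,
each with covariance at most $I$. If $t\geq0$ and $r+r'+t\leq n$, then
with probability at least $1-2e^{-t}$, the average of $n$ independent
copies of $xx'^T$ is within $C\sqrt{(r+r'+t)/n}$ of its mean in
operator norm.
\end{lemma}

\begin{lemma}\label{lem.thr}
Let $z$ have at most $s$ nonzero entries, and let $\hat z$ keep the
$s$ entries of $\tilde z$ of largest absolute value. Then
$\|\hat z-z\|_{\ell_1}\leq2\sqrt{2s}\max_{|I|\leq2s}\|(\tilde z-z)_I\|$.
\end{lemma}

\pf Let $I$ be the union of the supports of $z$ and $\hat z$. Then
$\|\hat z-\tilde z_I\|\leq\|z-\tilde z_I\|$. Apply the triangle and
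Cauchy--Schwarz inequalities. $\Box$

\medskip
Both of our lower bounds use the following family of regression
models.

\begin{lemma}\label{lem.model}
Let $x\sim\mathcal N(0,\Sigma_0)$, $y\sim\mathcal N(0,1)$ and
$g\sim\mathcal N(0,I)$ be independent, where the spectrum of
$\Sigma_0$ lies in $[M^{-1/2},M^{1/2}]$. For $\theta>0$, a vector
$\phi$ and a unit vector $v$, put $z=(\theta y-\phi^Tx)v+g$. Then the
regression of $y$ on $(x,z)$ has
$$\beta=\frac{\theta}{1+\theta^2}(\phi,v),\qquad
\sigma^2=\frac1{1+\theta^2}.$$
If $\theta+\|\phi\|\leq c$, the covariance of $(x,z)$ has its spectrum
in $[M^{-1},M]$.
\end{lemma}

\pf Observing $(x,z)$ is equivalent to observing
$\phi^Tx+v^Tz=\theta y+v^Tg$ together with $(x,g-vv^Tg)$. The latter
pair is independent of $(y,v^Tg)$, which gives $\beta$ and $\sigma$.
The vector $(x,y,z)$ is the image of $(x,y,g)$ under a linear map
within $\theta+\|\phi\|$ of the identity, which gives the last claim.
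$\Box$

\section{Minimax Rate of Convergence}\label{sec.minimax}

In this section we place no restriction on computation. The estimator
combines the score vector of \cite{ZZ,JM} with a comparison of least
squares fits in the style of Goldenshluger and Lepski \cite{GL}. The
lower bound extends the mixture argument of \cite{CG} to groups.

\begin{theorem}\label{thm.minimax}
Let $r_n=s\sqrt{(d+L)L}/n$. Under Assumption \ref{a1},
$$c\,(n^{-1/2}+r_n)\leq R^*\leq C\,(n^{-1/2}+r_n).$$
Moreover, there are an estimator $\hbone$ and a vector $w$ depending
only on $X$ such that, with probability $1-O(p^{-3})$ uniformly over
$\Theta$,
\begin{equation}\label{eq.expansion}
\|w\|^2\leq2M/n\qquad\text{and}\qquad
|\hbone-\bone-w^T\epsilon|\leq Cr_n .
\end{equation}
\end{theorem}

\begin{remark}
Given $X$, the term $w^T\epsilon$ is exactly normal. So
\eqref{eq.expansion} gives asymptotic normality when
$s^2(d+L)L=o(n)$. The proof shows that the variance is at most
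$(1+o_P(1))\sigma^2(\Sigma^{-1})_{11}/n$, as for the usual de-biased
estimators. For bounded $s$ and $L=o(\sqrt n)$, the groups may have
any size $o(n/L)$, in place of $o(\sqrt n)$.
\end{remark}

\pf {\it Upper bound.} Let $\hat\Sigma=X^TX/n$. By Lemma \ref{lem.cov}
and a union bound, the following hold with probability $1-O(p^{-3})$:
\begin{itemize}
\item[(i)] $X_T^TX_T/n\succeq I/(2M)$ for every set $T$ of at most
$2s$ groups;
\item[(ii)] every $d\times d$ block of
$(\Sigma-\hat\Sigma)\Sigma^{-1}$ has norm at most
$C_1\sqrt{(d+L)/n}$;
\item[(iii)] every diagonal block of
$\Sigma^{-1}\hat\Sigma\Sigma^{-1}$ has norm at most $2M$.
\end{itemize}
We condition on such an $X$. For a unit vector $u$ supported on one
group, let $w(u)$ be the shortest vector for which $g(u)=u-X^Tw(u)$
satisfies $\max_j\|g_j(u)\|\leq C_1\sqrt{(d+L)/n}$. The vector
$X\Sigma^{-1}u/n$ is feasible by (ii), so $\|w(u)\|^2\leq2M/n$ by
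(iii). We have the identity
\begin{equation}\label{eq.identity}
\ip u\beta=w(u)^TY-w(u)^T\epsilon+\ip{g(u)}\beta .
\end{equation}
Take $w=w(e)$ and $g=g(e)$. It remains to estimate $\ip g\beta$.

For $|T|\leq2s$, let $b(T)=g_T^T(X_T^TX_T)^{-1}X_T^TY$. If
$T\supseteq S$, then $b(T)-\ip g\beta$ is centered normal with
variance at most $2M\|g_T\|^2/n\leq Cs(d+L)/n^2$. There are at most
$(p+1)^{2s}$ such sets. Hence, with probability $1-O(p^{-3})$,
\begin{equation}\label{eq.stable}
|b(T)-\ip g\beta|\leq C_2r_n\qquad
\text{for all }T\supseteq S\text{ with }|T|\leq2s .
\end{equation}
Choose
$$\hat T\in\mathop{\arg\min}_{|T|=s}\ \max_{|T'|=s}|b(T\cup T')-b(T)|,
\qquad \hbone=w^TY+b(\hat T).$$
Let $S'\supseteq S$ have $s$ elements. By \eqref{eq.stable}, the
criterion is at most $2C_2r_n$ at $S'$, and therefore also at
$\hat T$. Thus $|b(\hat T)-b(\hat T\cup S')|\leq2C_2r_n$. Applying
\eqref{eq.stable} to $\hat T\cup S'$ gives
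$|b(\hat T)-\ip g\beta|\leq3C_2r_n$. This proves \eqref{eq.expansion}
and the upper bound on $R^*$.

\step{Lower bound.} Let $\Q$ be the law with $\beta=0$, $\Sigma=I$ and
$\sigma=1$. Changing $\beta$ to $ce/\sqrt n$ gives Kullback--Leibler
divergence $c^2/2$, which yields the term $n^{-1/2}$.

For the second term, split groups $2,\ldots,p$ into $k=s-1$ classes,
each containing at least $p/(2s)$ groups. Choose one group uniformly
from each class. Let $v$ have independent uniform entries
$\pm(kd)^{-1/2}$ on the chosen groups, and zeros elsewhere. Apply
Lemma \ref{lem.model} with $x$ the first variable, $\Sigma_0=1$, and
$\phi=\theta$, where $\theta^2=c_1r_n$. The resulting parameters lie
in $\Theta$ and have $\bone\geq\theta^2/2$. Let $\P$ be the mixture
over $v$.

The pair $(Xe,Y)$ has the same law under $\P$ and $\Q$. Given this
pair, the other columns form a standard Gaussian matrix under $\Q$,
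and the same matrix shifted by $\theta(Y-Xe)v^T$ under $\P$. The
conditional likelihood ratio therefore has second moment
$$\E_{v,v'}\exp\bigl(\theta^2\|Y-Xe\|^2\ip v{v'}\bigr),$$
where $v'$ is an independent copy of $v$. With probability $1-o(1)$ we
have $\|Y-Xe\|^2\leq4n$. Put
$t=4n\theta^2/k\leq8c_1\sqrt{(d+L)L}$. Each group shared by $v$ and
$v'$ then contributes a factor of at most
$$\cosh(t/d)^d\leq\exp\bigl(\min\{t,\,t^2/(2d)\}\bigr)\leq p^\eta$$
if $c_1$ is small. Here we use the first entry of the minimum when
$d\leq L$ and the second otherwise. The second moment is thus at most
$(1+2sp^{\eta-1})^s\leq\exp(2p^{-\eta})$. So the total variation
distance between $\P$ and $\Q$ is $o(1)$, and $R^*\geq\theta^2/4$.
$\Box$

\section{Rate of Convergence in Polynomial Time}\label{sec.poly}

The estimator of Theorem \ref{thm.minimax} searches over all supports.
We now replace this search by polynomial-time procedures. We first
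treat groups smaller than $\sqrt n$, at every sparsity level, and then
treat groups of any size below the root-$n$ threshold.

\subsection{Groups of Size Below $\sqrt n$}

Assumption \ref{a2} is in force in this subsection. We write
$a\lessapprox b$ for $a\leq(\log n)^Cb$. ``With high probability''
means with probability $1-O(p^{-4})$. We begin with two technical
lemmas. The first says that the squared norm of a group can be
estimated with error about $\sqrt d/n$, although the group itself is
estimated with squared error $d/n$.

\begin{lemma}\label{lem.energy}
Let $(x,\xi)\in\R^m\times\R$ be centered and jointly Gaussian, with
$\mathrm{Cov}(x)\preceq MI$ and $\Var(\xi)\leq\nu^2$. Let
$\mu=b+\E[x\xi]$ for a known vector $b$. Let $\hat\mu,\hat\mu'$ be its
empirical versions from two independent samples of size $n'\geq Cd$,
and put $N_j=\ip{\hat\mu_j}{\hat\mu_j'}$. With high probability, for
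all $j$,
$$\bigl|N_j-\|\mu_j\|^2\bigr|\leq\tfrac12\|\mu_j\|^2+C\nu^2\sqrt{dL}/n'.$$
\end{lemma}

\pf Put $\zeta=\hat\mu-\mu$ and $\zeta'=\hat\mu'-\mu$. Then
$N_j-\|\mu_j\|^2=\ip{\mu_j}{\zeta_j+\zeta_j'}+\ip{\zeta_j}{\zeta_j'}$.
By Lemma \ref{lem.cov}, the first term is at most
$C\nu\|\mu_j\|\sqrt{L/n'}$ in absolute value, and
$\|\zeta_j\|\leq C\nu\sqrt{d/n'}$. Conditionally on $\zeta$, the same
lemma bounds the second term by $C\nu\|\zeta_j\|\sqrt{L/n'}$. The
claim follows because $L\leq d$. $\Box$

\begin{lemma}\label{lem.gram}
Let $\hat\Sigma$ be the sample covariance of $n'$ observations from
$\mathcal N(0,\Sigma)$, where $\Sigma\preceq MI$. Let $A$ be a fixed
matrix with $\|A\|\leq M$ and rank at most $r\leq n'/3$. There is a
random symmetric matrix $B$ such that, with probability at least
$1-Ce^{-r}$,
$$(\hat\Sigma-\Sigma)AA^T(\hat\Sigma-\Sigma)\preceq C(r/n')I+B .$$
For any fixed unit vectors $u,w$ and $1\leq t\leq r$, it satisfies
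$|u^TBw|\leq C\sqrt{rt}/n'$ with probability at least $1-Ce^{-t}$.
\end{lemma}

\pf After whitening, we may assume that $\Sigma=I$ and $\|A\|\leq C$.
Write $E=\hat\Sigma-I=G^TG/n'-I$, and let $P$ be the projection onto
the range of $A$. Then
$$EAA^TE\preceq2PEAA^TEP+2P^\perp G^TQGP^\perp,\qquad
Q=GAA^TG^T/n'^2 .$$
By Lemma \ref{lem.cov}, with probability at least $1-2e^{-r}$ the
first term has norm at most $Cr/n'$, and $\|Q\|\leq C/n'$. Since $Q$
has rank at most $r$, this gives $\tr\,Q\leq Cr/n'$ and
$\|Q\|_F\leq C\sqrt r/n'$. Take
$B=2(P^\perp G^TQGP^\perp-\tr(Q)P^\perp)$. The matrix $GP^\perp$ is
independent of $Q$, so
$u^TBu=2\|P^\perp u\|^2(\xi^TQ\xi-\tr\,Q)$ for a standard Gaussian
vector $\xi$ independent of $Q$. Bernstein's inequality bounds this by
$C(\|Q\|_F\sqrt t+\|Q\|t)$ with probability at least $1-2e^{-t}$.
Polarization gives the bound for $u^TBw$. $\Box$

\begin{theorem}\label{thm.poly}
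Under Assumption \ref{a2}, one can compute in polynomial time an
estimator $\hbone$ and a number $\hat V$ with the following property.
There is a variable $\xi\sim\mathcal N(0,1)$ such that, with
probability $1-O(p^{-3})$ uniformly over $\Theta$,
$$c/n\leq\hat V\leq C/n\qquad\text{and}\qquad
\bigl|\hbone-\bone-\sigma\hat V^{1/2}\xi\bigr|\leq(\log n)^C(\tau+d/n).$$
\end{theorem}

\begin{remark}
The term $d/n\leq n^{-1/2-\eta}$ is negligible. Hence the estimator is
root-$n$ consistent and asymptotically normal when
$s^2d\leq n/(\log n)^{C}$, which is the optimal condition up to
logarithmic factors.

The estimator has three steps. The first is a forward selection that
leaves a signal of squared norm about $\chi$ unselected. The second
runs a Neumann series for $\Sigma^{-1}e$ on fresh samples. This is
related to the higher order corrections of \cite{Rob,KV}. It leaves a
known linear functional of $\beta$ supported on about $\omega n/d$
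groups. The third step estimates that functional by thresholding, as
in \cite{CCT}, after a second de-biasing. The constraints of the
second de-biasing are block versions of the semidefinite certificates
used in sparse principal component analysis \cite{dAs,BR}.
\end{remark}

\pf If $s<\sqrt d$, replace $s$ by $\lceil\sqrt d\rceil$, for which
$\tau\leq2d/n$. We may thus assume $s\geq\sqrt d$. The three steps use
disjoint parts of the sample, of sizes at most $n/4$, $n/4$ and $n/2$.
We condition on earlier batches throughout. There are $O(\log n)$
high probability events, and we work on their intersection.

We will use the following operation. Given a set $T$ of groups and a
fresh batch of size $n'$, multiply the batch on the left by a matrix
whose rows form an orthonormal basis of the orthogonal complement of
the columns of $X_T$. Since $X_{T^c}$ is a linear function of $X_T$
plus an independent Gaussian matrix, the result is a sample of size
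$n'-|T|d$ from model \eqref{eq.model}. Its coefficient vector is
$\beta_{T^c}$, its noise level is $\sigma$, and its design covariance
$\Sigma^{(T)}=((\Sigma^{-1})_{T^cT^c})^{-1}$ has spectrum in
$[M^{-1},M]$. We call this operation {\it projecting out} $T$.

\step{Step 1: screening.} Start from $T=\emptyset$ and perform
$\lceil C\log n\rceil$ rounds. In each round, take two fresh batches
of size of order $n/\log n$ and project out $T$. Compute the
statistics $N_j$ of Lemma \ref{lem.energy} for the covariance
$\mu=\Sigma^{(T)}\beta_{T^c}$ between the design and the response. Add
to $T$ the set $U$ of the $s$ groups with largest $N_j$. At all times
$|T|d\lessapprox n^{1-\eta}$.

Let ${\cal E}(T)=\beta_{T^c}^T\Sigma^{(T)}\beta_{T^c}$. The
conditional variance of the response given the groups in $T$ is
$\sigma^2+{\cal E}(T)$. We have
${\cal E}(T)\leq\|\mu_{S\setminus T}\|\|\beta_{T^c}\|$ and
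$\|\beta_{T^c}\|^2\leq M{\cal E}(T)$, so
$\|\mu_{S\setminus T}\|^2\geq{\cal E}(T)/M$. Comparing $U$ with a set
of $s$ groups containing $S\setminus T$, Lemma \ref{lem.energy} gives
$$\|\mu_U\|^2\geq\frac{{\cal E}(T)}{3M}-(1+{\cal E}(T))\chi',$$
where $\chi'=(\log n)^C\chi=o(1)$. Consequently
$${\cal E}(T\cup U)={\cal E}(T)-\mu_U^T(\Sigma^{(T)}_{UU})^{-1}\mu_U
\leq\Bigl(1-\frac1{4M^2}\Bigr){\cal E}(T)+\chi'.$$
Since ${\cal E}(\emptyset)\leq Mn^2$, the final set $T$ satisfies
\begin{equation}\label{eq.screen}
\|\beta_{T^c}\|^2\lessapprox\chi .
\end{equation}

\step{Step 2: reduction to a known functional.} Put
$K=\lceil\omega n/d\rceil$ and $v^{(0)}=e$. For $t=1,\ldots,t_1$,
where $t_1=\lceil C\log n\rceil$, take three fresh batches of size
$n_t=\lfloor n/(20t^2)\rfloor$. Write $v=v^{(t-1)}$ and
$\mu=v-\Sigma v/M$, so that $\|\mu\|\leq(1-M^{-2})\|v\|$. From the
first two batches compute the statistics $N_j$ for this $\mu$, and
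rank the groups by $N_j$. If $j$ is not among the top $k$ groups, then
$N_j$ is at most the average of the top $k$ statistics. By Lemma
\ref{lem.energy}, this implies
\begin{equation}\label{eq.rank}
\|\mu_j\|^2\leq C\|v\|^2\bigl(1/k+\sqrt{dL}/n_t\bigr).
\end{equation}
Let $H_t$ be the union of $T$ and the top $\lfloor c_2n_t/d\rfloor$
groups, where $c_2$ is a small constant. Let $J_t$ consist of those of
the top $K$ groups that are not in $H_t$. Let $O_t$ consist of all
remaining groups.

From the third batch $(X^{(t)},Y^{(t)})$ form
$$w^{(t)}=\frac{X^{(t)}v}{Mn_t},\qquad
\hat\mu=v-X^{(t)T}w^{(t)},\qquad
v^{(t)}=\hat\mu_{H_t},\qquad g^{(t)}=\hat\mu_{J_t}.$$
We then have the exact identity
\begin{equation}\label{eq.neumann}
\ip{v^{(t-1)}}\beta=w^{(t)T}Y^{(t)}-w^{(t)T}\epsilon^{(t)}
+\ip{v^{(t)}}\beta+\ip{g^{(t)}}\beta+\ip{\hat\mu_{O_t}}\beta .
\end{equation}
The three sets do not depend on the third batch, so Lemma
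\ref{lem.cov} applies to $\hat\mu-\mu$ on each of them. First, if
$c_2$ is small enough,
$$\|v^{(t)}\|\leq\bigl(1-M^{-2}+C\sqrt{|H_t|d/n_t}\bigr)\|v\|
\leq\bigl(1-M^{-2}/2\bigr)\|v^{(t-1)}\| .$$
In particular $|\ip{v^{(t_1)}}\beta|\leq1/n$. Second, \eqref{eq.rank}
gives $\|g^{(t)}_j\|\lessapprox\sqrt{d/n}$ for every $j$. Third, we
use \eqref{eq.rank} with $k=K$. Since $\omega\leq\sqrt d$, it gives
$\|\mu_j\|^2\lessapprox d/(\omega n)$ on $O_t$. As $O_t$ is disjoint
from $T$, we obtain from \eqref{eq.screen} that
$$|\ip{\hat\mu_{O_t}}\beta|
\leq|\ip\mu{\beta_{O_t}}|+|\ip{\hat\mu-\mu}{\beta_{O_t}}|
\lessapprox\Bigl(\sqrt{\frac{sd}{\omega n}}+\frac1{\sqrt n}\Bigr)\sqrt\chi
\leq2\tau .$$
Put $g=\sum_tg^{(t)}$. Summing \eqref{eq.neumann} over $t$ yields
\begin{equation}\label{eq.sum}
\Bigl|\sum_tw^{(t)T}Y^{(t)}+\ip g\beta-\bone
-\sum_tw^{(t)T}\epsilon^{(t)}\Bigr|\lessapprox\tau .
\end{equation}
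The vectors $w^{(t)}$ depend only on $T$ and on the design. So the
noise term equals $\sigma\hat V^{1/2}\xi$, where
$\hat V=\sum_t\|w^{(t)}\|^2$ and $\xi\sim\mathcal N(0,1)$. Each
$\|w^{(t)}\|^2$ is of order $t^2\|v^{(t-1)}\|^2/n$, and hence
$\hat V$ is of order $1/n$.

It remains to estimate $\ip g\beta$ with error $\lessapprox\tau$. We
know that $\max_j\|g_j\|\lessapprox\sqrt{d/n}$, and that the set $J$
of nonzero groups of $g$ is disjoint from $T$. It has at most
$K'=t_1K$ elements, where $d\ll K'\ll n$. In regime (R4) we estimate
$\ip g\beta$ by zero, since
$|\ip g\beta|\lessapprox\sqrt{sd/n}\sqrt\chi=\tau$. In the other
regimes we continue.

\step{Step 3: second de-biasing.} Project out $T$ from the last part
of the sample. Denote the result by $(X,Y)$, its size by $n'\geq n/3$,
its design covariance again by $\Sigma$, and its coefficient vector by
$b=\beta_{T^c}$. Let $U$ now be the matrix whose rows are the
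orthonormal vectors $g_j/\|g_j\|$, $j\in J$, padded with zeros. Then
$z=Ub$ has at most $s$ nonzero entries, and
$\ip g\beta=\sum_{j\in J}\|g_j\|z_j$.

For a matrix $W$, write $F=U-WX$, and let $F_l$ consist of the columns
of $F$ in group $l$. Without using $Y$, find $W$ and symmetric
matrices $B^{(l)}$, $B$ such that
\begin{itemize}
\item[(a)] every row of $W$ has squared norm at most $C/n$;
\item[(b)] for every $l$, $F_lF_l^T\preceq C(d/n)I+B^{(l)}$, and all
entries of $B^{(l)}$ are at most $C\sqrt{dL}/n$ in absolute value;
\item[(c)] $F^TF\preceq C(K'/n)I+B$, and all $d\times d$ blocks of $B$
have norm at most $C\sqrt{K'd}/n$.
\end{itemize}
By Schur complements, this is a semidefinite feasibility problem of
polynomial size. With high probability, $W=U\Sigma^{-1}X^T/n'$ is
feasible. Indeed, (a) follows from Lemma \ref{lem.cov}, and
$F=U\Sigma^{-1}(\Sigma-\hat\Sigma)$. For (b), apply Lemma
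\ref{lem.gram} with $A$ the coordinate embedding of group $l$, $r=d$
and $t=CL$, and conjugate by $U\Sigma^{-1}$. For (c), apply it with
$A=\Sigma^{-1}U^T$, $r=K'$ and $t=Cd$, and take a union bound over
pairs of groups and $1/4$-nets of their unit spheres. Enlarging the
constants leaves slack, so an approximate solution is enough.

Fix any feasible $W$. If $a$ is a unit vector with at most $2s$
nonzero entries, then (b) gives
$\|F_l^Ta\|^2\lessapprox(d+s\sqrt d)/n\leq2\chi$. Since
$\sum_l\|b_l\|\leq\sqrt s\|b\|$, it follows that
$|a^TFb|^2\lessapprox s\chi\|b\|^2$. Likewise (c) gives
$\|Fb\|^2\lessapprox(K/n+\chi\sqrt K)\|b\|^2$, and
$K/n\leq\chi\sqrt K$ whenever $\sqrt K\leq s$. Combining these bounds
with \eqref{eq.screen},
\begin{equation}\label{eq.cert}
\max_{|I|\leq2s}\|(Fb)_I\|^2\lessapprox\chi^2\min(s,\sqrt K)
\leq2\chi/\omega .
\end{equation}
For the last inequality, note that $\chi s\leq1/\omega$ in (R1) and
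(R2), while $\chi\sqrt K\leq2s\sqrt{\omega/n}=2/\omega$ in (R3).

Now $WY=z-Fb+W\epsilon$, and by (a) all entries of $W\epsilon$ are
$\lessapprox n^{-1/2}$ in absolute value. Let $\hat z$ keep the $s$
entries of $WY$ of largest absolute value. By Lemma \ref{lem.thr} and
\eqref{eq.cert},
$$\Bigl|\sum_j\|g_j\|\hat z_j-\ip g\beta\Bigr|\lessapprox
\sqrt{\frac{sd}n}\Bigl(\sqrt{\frac sn}+\sqrt{\frac\chi\omega}\Bigr)
=\chi+\tau\leq2\tau .$$
In view of \eqref{eq.sum}, the estimator
$\hbone=\sum_tw^{(t)T}Y^{(t)}+\sum_j\|g_j\|\hat z_j$ has the stated
property. $\Box$

\subsection{Root-$n$ Consistency for Groups of Any Size}

Below the root-$n$ threshold, the restriction on $d$ can be removed.
The price is a running time whose exponent depends on $\eta$.

\begin{proposition}\label{prop.tree}
If $n\leq p\leq n^{1/\eta}$ and $s^2d\leq n^{1-\eta}$, then
\eqref{eq.expansion} holds with probability $1-O(p^{-3})$ for an
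estimator computable in time $p^{O(1/\eta)}$.
\end{proposition}

\pf We use $w(u)$ and $g(u)$ from the proof of Theorem
\ref{thm.minimax}. Each is obtained from a convex program. Define
estimates $E_k(u)$ of $\ip u\beta$ recursively. Put $E_0(u)=0$. Let
$E_k(u)$ be $w(u)^TY$ plus the sum of the $s$ numbers of largest
absolute value among
$$\|g_j(u)\|\,E_{k-1}\bigl(g_j(u)/\|g_j(u)\|\bigr),\qquad j=1,\ldots,p,$$
where a term with $g_j(u)=0$ is zero. The estimator is $E_{k_0}(e)$
with $k_0=\lceil5/\eta\rceil+1$.

The recursion visits at most $2p^{k_0}$ vectors $u$, all determined by
$X$. So with probability $1-O(p^{-3})$, all of them satisfy
$|w(u)^T\epsilon|\leq C\sqrt{L/n}$. Let $\delta_k$ be the largest
error among the values $E_k(u)$ that are used. By \eqref{eq.identity}
and Lemma \ref{lem.thr},
$$\delta_0\leq n,\qquad
\delta_k\leq C\sqrt{L/n}+Cs\sqrt{(d+L)/n}\;\delta_{k-1}.$$
The coefficient of $\delta_{k-1}$ is at most $n^{-\eta/3}$, so
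$\delta_{k_0-1}\leq C\sqrt{L/n}$. One more application of
\eqref{eq.identity} and Lemma \ref{lem.thr} gives
\eqref{eq.expansion}. $\Box$

\section{Computational Lower Bound}\label{sec.low}

In this section we show that the rate $\tau$ is optimal in regimes
(R2) to (R4), within the low-degree framework \cite{Hop,KWB}.
Constants may now also depend on the number $\varepsilon$ below.

\begin{theorem}\label{thm.low}
Suppose that Assumption \ref{a2} holds and $n/d\leq s^2\leq p$. For
every $\varepsilon>0$, there are a constant $c>0$ and two priors on
$(\beta,\Sigma,\sigma)$, with mixture laws $\Q$ and $\P$, such that:
\begin{itemize}
\item[(i)] with probability $1-o(1)$, the first prior gives a point of
$\Theta$ with $\bone=0$, and the second gives a point of $\Theta$ with
$\bone\geq n^{-3\varepsilon}\tau$;
\item[(ii)] $\P$ is indistinguishable from $\Q$ at degree $n^c$.
\end{itemize}
\end{theorem}

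\begin{remark}
An estimator with risk below $n^{-3\varepsilon}\tau/2$ would test $\P$
against $\Q$ with both error probabilities at most $1/4+o(1)$.
Statement (ii) is the standard evidence that no polynomial-time test
can do so. The theorem itself is unconditional. The passage from
polynomials to all polynomial-time algorithms is a conjecture, and it
is known to fail for some specially constructed problems \cite{HW}.

The proof hides a correlation between two sparse sets of variables, as
in sparse canonical correlation analysis \cite{GMZ}. The main
difficulty is to construct one of the two sparse combinations. It must
put a large weight on the first variable, and yet its values on the
sample must be almost impossible to predict. We first construct a
dense vector whose posterior mean lies almost in the kernel of the
design. For this we use a conjugate Wishart prior, together with the
fact, exploited in \cite{KV}, that products of independent sample
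covariances are unbiased for matrix powers. We then sparsify this
vector at random, as in Maurey's empirical method.
\end{remark}

\pf We may assume $\varepsilon<\eta/2$. Call an event {\it
overwhelming} if it fails with probability at most $\exp(-n^c)$ for
some $c>0$. Write $a\prec b$ if, for every fixed $\delta>0$, the event
$|a|\leq n^\delta b$ is overwhelming. Since $s^2d\geq n$, the
definition of $\omega$ gives
\begin{equation}\label{eq.omega}
\omega=\max\bigl\{1,\ (n/s^2)^{1/3},\ n/(s^2\sqrt d)\bigr\}\leq\sqrt d .
\end{equation}

We need one fact about rotations. Let $(u,w)$ be a pair of random
vectors in dimension $D'\geq n$ whose joint law is rotation invariant.
For a fixed symmetric matrix $A$ and a fixed vector $b$,
\begin{equation}\label{eq.rot}
u^TAw-\ip uw\frac{\tr A}{D'}\prec\frac{\|u\|\|w\|\|A\|_F}{D'},\qquad
\ip bu\prec\frac{\|b\|\|u\|}{\sqrt{D'}} .
\end{equation}
Indeed, normalization and polarization reduce the first claim to the
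case $u=w=\xi/\|\xi\|$ with $\xi$ standard Gaussian. It then follows
from Bernstein's inequality for $\xi^T(A-D'^{-1}\tr(A)I)\xi$. The
second claim is a Gaussian tail bound.

\step{Step 1: the covariance prior.} Put
$K=\lceil\omega n^{1+\varepsilon}/d\rceil$ and $D=1+Kd$. Then
$s\leq K=o(n)$ and $n/D\leq n^{-\varepsilon}/\omega$. Let
$X_0\in\R^{n\times D}$ consist of the first variable and groups
$2,\ldots,K+1$. Let $Z$ consist of all other columns of the design.
Put $k=\lceil1/\varepsilon\rceil$ and $N=C_3kD$, where $C_3$ is a
large integer constant. Give $(X_0,V)$, with $V\in\R^{N\times D}$, the
joint density proportional to
\begin{equation}\label{eq.joint}
\exp\Bigl(-\frac12\|V\|_F^2-\frac1{2N}\|VX_0^T\|_F^2\Bigr).
\end{equation}
Both conditional laws are Gaussian:
\begin{itemize}
\item given $V$, the rows of $X_0$ are i.i.d.\
$\mathcal N(0,\Omega^{-1})$, where $\Omega=V^TV/N$;
\item given $X_0$, the rows of $V$ are i.i.d.\ $\mathcal N(0,R)$,
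where $R=(I+X_0^TX_0/N)^{-1}$.
\end{itemize}
Integrating out $X_0$ produces the factor $\det(\Omega)^{-n/2}$. So
\eqref{eq.joint} is integrable, and $N\Omega$ is a standard Wishart
matrix with $N-n$ degrees of freedom. For large $C_3$, it is
overwhelming that the spectrum of $\Omega$ lies in
$[M^{-1/2},M^{1/2}]$.

The marginal density of $X_0$ is proportional to
$\det(I+X_0^TX_0/N)^{-N/2}$, which equals
$\det(I+X_0X_0^T/N)^{-N/2}$. We may therefore exchange the roles of
rows and columns. This shows that $X_0$ has the law of
$(\Gamma/N)^{-1/2}G$, where $G$ is a standard Gaussian matrix and
$\Gamma$ is an independent $n\times n$ Wishart matrix with $N-D$
degrees of freedom. By Lemma \ref{lem.cov}, it is overwhelming that
\begin{equation}\label{eq.rows}
\Bigl\|\frac{X_0X_0^T}N-\frac D{N-D}I\Bigr\|\leq C\sqrt{\frac nD},
\qquad\|X_0\|^2\leq CD,\qquad\|X_0e\|^2\leq Cn .
\end{equation}

\step{Step 2: a dense vector.} Split the rows of $V$ into $k$ equal
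parts, with sample covariances $\Omega_1,\ldots,\Omega_k$. Define
$$A_l=I-\frac ND(I-\Omega_l),\qquad\bar A=I-\frac ND(I-R),\qquad
f=A_k\cdots A_1e,\qquad\bar f=\bar A^ke .$$
The vector $f$ is a function of $V$ alone. Given $X_0$, the matrices
$A_l$ are independent with mean $\bar A$.

The symmetric matrix $\bar A$ is the identity on the kernel of $X_0$.
On the row space of $X_0$, \eqref{eq.rows} gives
$R=(1-D/N)I+O(\sqrt{n/D})$, so $\bar A$ has norm $O(\sqrt{n/D})$
there. The projection of $e$ onto the row space has squared norm
$e^TX_0^T(X_0X_0^T)^{-1}X_0e\leq Cn/D$. Therefore
\begin{equation}\label{eq.mean}
\|\bar f-e\|^2\leq Cn/D,\qquad\|X_0\bar f\|^2\leq Cn(n/D)^k\leq C .
\end{equation}
It is overwhelming that $\|\bar A\|$, all $\|A_l\|$ and $\|f\|$ are at
most $C$. Write
$$f-\bar f=\sum_{l=1}^k\bar A^{k-l}(A_l-\bar A)A_{l-1}\cdots A_1e,$$
and apply Lemma \ref{lem.cov} to the $l$-th term, conditionally on
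$X_0,A_1,\ldots,A_{l-1}$. For any vector $b$ that is conditionally
independent of $V$ given $X_0$, this gives
\begin{equation}\label{eq.fluct}
\ip b{f-\bar f}\prec\|b\|/\sqrt D .
\end{equation}
In particular, $\ip ef\geq1/2$ is overwhelming. Conditioning on $V$
instead shows that $\|X_0f\|\prec\sqrt n$.

\step{Step 3: the two priors.} Let $s_0=\lfloor s/3\rfloor$ and
$\pi=s_0/K$. Choose a uniformly random set $J$ of $s_0$ of the $K$
groups in $X_0$. Let $\Delta$ be the diagonal matrix equal to $0$ on
the first variable, to $\pi^{-1}-1$ on the groups in $J$, and to $-1$
elsewhere. Then $f+\Delta f$ is supported on the first variable and
$J$, and
\begin{equation}\label{eq.delta}
\tr\,\Delta=0,\qquad\|\Delta\|_F^2\leq D/\pi .
\end{equation}
Next choose $s_0$ of the groups $K+2,\ldots,p$ uniformly. Let the unit
vector $v$ have independent uniform entries $\pm(s_0d)^{-1/2}$ on
these groups. The variables $J$, $v$ and $(X_0,V)$ are independent.
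Put
$$\phi=n^{-\varepsilon}\sqrt\pi\,(f+\Delta f),\qquad
\theta=n^{-\varepsilon}\sqrt\chi .$$
We reset $\phi$ to zero if $\|\phi\|>n^{-\varepsilon/2}$, or if the
spectrum of $\Omega$ leaves $[M^{-1/2},M^{1/2}]$. By \eqref{eq.rq}
below, it is overwhelming that no reset occurs.

Let $Y\sim\mathcal N(0,I_n)$ and a standard Gaussian matrix $G'$ be
independent of each other and of everything above. Define
$$\Q:\ Z=G',\qquad\qquad\P:\ Z=(\theta Y-X_0\phi)v^T+G'.$$
Given $(V,J,v)$, the rows are i.i.d.\ Gaussian in both cases. Under
$\Q$ we have $\beta=0$ and $\sigma=1$. Under $\P$, Lemma
\ref{lem.model} shows that with overwhelming probability the
parameters lie in $\Theta$, with at most $1+2s_0\leq s$ relevant
groups, and
$$\bone\geq\tfrac14n^{-2\varepsilon}\sqrt{\chi\pi}
\geq n^{-3\varepsilon}\tau .$$
This proves (i).

\step{Step 4: the overlap of two posterior draws.} Let $(V',J',v')$ be
a conditionally independent copy of $(V,J,v)$ given $(X_0,Y)$. Primes
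will denote quantities built from it. Put
$h=\sqrt\pi X_0(f+\Delta f)$. We claim that
\begin{equation}\label{eq.overlap}
\ip h{h'}\prec s\sqrt d .
\end{equation}
Let $f_\circ$ be the projection of $f$ onto $e^\perp$. From
\eqref{eq.rows}, \eqref{eq.mean} and \eqref{eq.fluct} we get
\begin{equation}\label{eq.ff}
\ip{f_\circ}{f_\circ'}\prec\frac nD+\frac1{\sqrt D}\leq\frac2\omega,\qquad
\ip{X_0f}{X_0f'}\prec
\Bigl(\|X_0\bar f\|+\frac{\|X_0\|}{\sqrt D}\Bigr)\|X_0f'\|\prec\sqrt n .
\end{equation}

The density \eqref{eq.joint} is unchanged when $X_0$ and $V$ are
multiplied on the right by the same orthogonal matrix. Hence the law
of $(X_0,f,f')$ is invariant under rotations of $e^\perp$. Condition
on $J,J'$ and decompose
$$\Delta f=a+q,\qquad\Delta'f'=a'+q',$$
where $a,a'$ lie in the span of $f_\circ,f_\circ'$, and $q,q'$ lie in
${\cal F}=\{e,f,f'\}^\perp$. Apply \eqref{eq.rot} in $e^\perp$ with
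the matrix $\Delta$, pairing $f_\circ$ with each Gram--Schmidt basis
vector of that span. Apply it also with the matrix $\Delta^2$ and the
pair $(f_\circ,f_\circ)$. By \eqref{eq.delta} and
$\|\Delta^2\|_F\leq\|\Delta\|_F^2$, we obtain
\begin{equation}\label{eq.rq}
\|a\|\prec(\pi D)^{-1/2},\qquad\|X_0a\|\prec\pi^{-1/2},\qquad
\|q\|\leq\|\Delta f\|\prec\pi^{-1/2},
\end{equation}
and the same bounds hold with primes. Note that $1\leq\pi^{-1}\leq n$.

Given $(f,f',J,J')$, the law of $X_0$ is still invariant under
rotations of ${\cal F}$. So we may apply an independent uniform
rotation of ${\cal F}$ to $(q,q')$ without changing the law of
$\ip h{h'}$. We use \eqref{eq.rot} in ${\cal F}$, with
$\|X_0\|_F^2\leq CnD$ and $\|X_0^TX_0\|_F\leq C\sqrt nD$, to get
\begin{align*}
\ip{X_0q}{X_0q'}&\prec n|\ip q{q'}|+\sqrt n/\pi,\\
\ip{X_0(f+a)}{X_0q'}&\prec\|X_0\|\,\|X_0(f+a)\|\,\|q'\|/\sqrt D
\prec\sqrt{n/\pi}.
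\end{align*}
The other cross term is bounded in the same way. By \eqref{eq.ff} and
\eqref{eq.rq}, we also have
$\ip{X_0(f+a)}{X_0(f'+a')}\prec\sqrt n/\pi$. Finally,
$\ip q{q'}=f^T\Delta\Delta'f'-\ip a{a'}$, and
$\pi n\ip a{a'}\prec n/D\leq1$. Altogether,
\begin{equation}\label{eq.hh}
\ip h{h'}\prec\sqrt n+n\pi\,|f^T\Delta\Delta'f'| .
\end{equation}

The variable $H=|J\cap J'|$ is hypergeometric with mean $\pi^2K$.
Bernstein's inequality holds for sampling without replacement
\cite{Hoe}, so $H-\pi^2K\prec\pi\sqrt K+1$. Put
$\kappa=K^{-1/2}+s_0^{-1}$. Then
$$\frac{\tr(\Delta\Delta')}{Kd}=\frac{H-\pi^2K}{\pi^2K}\prec\frac\kappa\pi,
\qquad
\frac{\|\Delta\Delta'\|_F}{Kd}\leq
\frac{\sqrt{d(H\pi^{-4}+3K\pi^{-2})}}{Kd}\prec\frac\kappa{\pi\sqrt d}.$$
By \eqref{eq.rot}, \eqref{eq.ff} and $\omega\leq\sqrt d$, it follows
that $\pi f^T\Delta\Delta'f'\prec\kappa/\omega$. Substituting this in
\eqref{eq.hh} and using $K\geq\omega n/d$,
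$$\ip h{h'}\prec\sqrt n+\frac{\sqrt{nd}}{\omega^{3/2}}+\frac n{s\omega}.$$
Each of the three terms is at most $s\sqrt d$, by $s^2d\geq n$ and
\eqref{eq.omega}. This proves \eqref{eq.overlap}.

\step{Step 5: polynomials.} We use the Hermite expansion for Gaussian
additive models \cite{KWB}, conditionally on $(X_0,Y)$. This pair has
the same law under $\P$ and $\Q$. Let
$\Xi=(\theta Y-X_0\phi)v^T$. A polynomial of degree at most $k_n$ can
be written as $F=\sum_{|\alpha|\leq k_n}F_\alpha(X_0,Y)\psi_\alpha(Z)$,
where the $\psi_\alpha$ are the orthonormal Hermite polynomials. For
$k_n=o(n)$ its coefficients are square integrable, since $X_0$ has
finite moments of all orders up to $N-n-D$. We have
$$\E_\P F-\E_\Q F=\sum_{1\leq|\alpha|\leq k_n}
\frac{\E\bigl[F_\alpha\,\E(\Xi^\alpha\mid X_0,Y)\bigr]}{\sqrt{\alpha!}},
\qquad\Var_\Q F\geq\sum_{\alpha\neq0}\E F_\alpha^2 .$$
By the Cauchy--Schwarz inequality and the multinomial theorem,
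\begin{equation}\label{eq.adv}
(\E_\P F-\E_\Q F)^2\leq\Var_\Q(F)\sum_{r=1}^{k_n}
\frac{\E\ip\Xi{\Xi'}^r}{r!}.
\end{equation}

Since $Y$ is independent of $(X_0,\phi,\phi')$, and
$\|X_0\phi\|\prec n^{-\varepsilon}\sqrt n$, \eqref{eq.overlap} gives
$$\ip{\theta Y-X_0\phi}{\theta Y-X_0\phi'}\prec
\theta^2n+\theta n^{-\varepsilon}\sqrt n+n^{-2\varepsilon}s\sqrt d
\leq3n^{-2\varepsilon}s\sqrt d .$$
The number of groups shared by $v$ and $v'$ is hypergeometric with
mean at most $2s_0^2/p\leq1$, so it is $\prec1$. The random signs then
give $\ip v{v'}\prec1/(s\sqrt d)$. Hence
$\ip\Xi{\Xi'}\prec n^{-2\varepsilon}$. In particular, for some
$0<c_4<1$, we have $|\ip\Xi{\Xi'}|\leq n^{-\varepsilon}$ outside an
event of probability $\exp(-n^{c_4})$.

Given $(V,J)$, the vector $\theta Y-X_0\phi$ has i.i.d.\ centered
normal entries. Because of the reset, their variance is at most one.
Therefore $\E\ip\Xi{\Xi'}^{2r}\leq(n+4r)^{2r}$. For $k_n=n^{c_4/2}$,
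the sum in \eqref{eq.adv} is thus at most
$$\exp(n^{-\varepsilon})-1+k_n(n+4k_n)^{k_n}\exp(-n^{c_4}/2)=o(1).$$
This proves (ii). $\Box$

\section{Discussions}\label{sec.disc}

For $\ell_2$ estimation, one passes from the Lasso to the group Lasso
by replacing $\log p$ with $d+\log p$. Our results show that this rule
does not give the optimal rate for an individual coefficient. Up to
logarithms, the group size enters the minimax rate through $\sqrt d$.
It enters the polynomial-time rate through three different
expressions, which reach $d^{3/4}$ when $s\geq\sqrt n$.

The results also give the rate of $\ell_\infty$-consistency, which is
the endpoint of the question about $\ell_q$ rates raised in \cite{LZ}.
Our upper bounds fail with probability $O(p^{-3})$, so they can be
applied to all $m\leq p^2$ coefficients at once. The normal terms then
contribute $\sqrt{\log p/n}$, which is unavoidable by Fano's
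inequality applied to vectors with one nonzero entry. Hence, under
Assumption \ref{a1}, the minimax rate for
$\|\hat\beta-\beta\|_{\ell_\infty}$ is
$$\sqrt{\frac{\log p}n}+\frac{s\sqrt{(d+\log p)\log p}}n .$$
Theorems \ref{thm.poly} and \ref{thm.low} carry over to this loss in
the same way.

Several questions remain. Theorem \ref{thm.low} is a low-degree bound,
and we do not have a reduction from a standard problem such as planted
clique. For groups larger than $\sqrt n$, Theorem \ref{thm.minimax}
and Proposition \ref{prop.tree} give the minimax rate and the root-$n$
threshold, but not the polynomial-time rate beyond that threshold.
Finally, our lower bounds do not cover $s\gg\sqrt p$, and our
estimators take upper bounds on $s$ and $M$ as inputs.

\begin{thebibliography}{99}
\small

\bibitem{BR} Q. Berthet and P. Rigollet (2013). Optimal detection of
sparse principal components in high dimension. {\it Ann. Statist.} 41.

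\bibitem{CG} T. T. Cai and Z. Guo (2017). Confidence intervals for
high-dimensional linear regression: minimax rates and adaptivity.
{\it Ann. Statist.} 45.

\bibitem{CZZ} T. T. Cai, A. R. Zhang and Y. Zhou (2019). Sparse group
Lasso: optimal sample complexity, convergence rate, and statistical
inference. arXiv:1909.09851.

\bibitem{CCT} O. Collier, L. Comminges and A. B. Tsybakov (2017).
Minimax estimation of linear and quadratic functionals on sparsity
classes. {\it Ann. Statist.} 45.

\bibitem{dAs} A. d'Aspremont, L. El Ghaoui, M. I. Jordan and G. R. G.
Lanckriet (2007). A direct formulation for sparse PCA using
semidefinite programming. {\it SIAM Rev.} 49.

\bibitem{GMZ} C. Gao, Z. Ma and H. H. Zhou (2017). Sparse CCA:
adaptive estimation and computational barriers. {\it Ann. Statist.} 45.

\bibitem{GL} A. Goldenshluger and O. Lepski (2011). Bandwidth
selection in kernel density estimation: oracle inequalities and
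adaptive minimax optimality. {\it Ann. Statist.} 39.

\bibitem{Hoe} W. Hoeffding (1963). Probability inequalities for sums
of bounded random variables. {\it J. Amer. Statist. Assoc.} 58.

\bibitem{HW} J. Holmgren and A. S. Wein (2021). Counterexamples to the
low-degree conjecture. {\it Innovations in Theoretical Computer
Science}.

\bibitem{Hop} S. Hopkins (2018). {\it Statistical Inference and the
Sum of Squares Method}. Ph.D. thesis, Cornell University.

\bibitem{HZ} J. Huang and T. Zhang (2010). The benefit of group
sparsity. {\it Ann. Statist.} 38.

\bibitem{JM} A. Javanmard and A. Montanari (2014). Confidence
intervals and hypothesis testing for high-dimensional regression.
{\it J. Mach. Learn. Res.} 15.

\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka and D. Rohatgi (2024).
Lasso with latents: efficient estimation, covariate rescaling, and
computational-statistical gaps. arXiv:2402.15409.

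\bibitem{KV} W. Kong and G. Valiant (2018). Estimating learnability in
the sublinear data regime. {\it Advances in Neural Information
Processing Systems} 31.

\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira (2019). Notes
on computational hardness of hypothesis testing: predictions using the
low-degree likelihood ratio. arXiv:1907.11636.

\bibitem{LZ} H. Liu and J. Zhang (2008). On the $\ell_1$-$\ell_q$
regularized regression. arXiv:0802.1517.

\bibitem{LPVT} K. Lounici, M. Pontil, S. van de Geer and A. B.
Tsybakov (2011). Oracle inequalities and optimal inference under group
sparsity. {\it Ann. Statist.} 39.

\bibitem{MZ} R. Mitra and C.-H. Zhang (2016). The benefit of group
sparsity in group inference with de-biased scaled group Lasso.
{\it Electron. J. Stat.} 10.

\bibitem{Rob} J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der
Vaart (2008). Higher order influence functions and minimax estimation
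of nonlinear functionals. In {\it Probability and Statistics: Essays
in Honor of David A. Freedman}. IMS.

\bibitem{Tib} R. Tibshirani (1996). Regression shrinkage and selection
via the Lasso. {\it J. Roy. Statist. Soc. B} 58.

\bibitem{vdG} S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure
(2014). On asymptotically optimal confidence regions and tests for
high-dimensional models. {\it Ann. Statist.} 42.

\bibitem{Ver} R. Vershynin (2018). {\it High-Dimensional Probability}.
Cambridge University Press.

\bibitem{XH} J. Xie and D. Huang (2026). Linear functional testing
with general loadings in sparse regression: separation rates and
computational barriers. arXiv:2605.21360.

\bibitem{YL} M. Yuan and Y. Lin (2006). Model selection and estimation
in regression with grouped variables. {\it J. Roy. Statist. Soc. B} 68.

\bibitem{ZZ} C.-H. Zhang and S. S. Zhang (2014). Confidence intervals
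for low dimensional parameters in high dimensional linear models.
{\it J. Roy. Statist. Soc. B} 76.

\bibitem{ZWJ} Y. Zhang, M. J. Wainwright and M. I. Jordan (2014).
Lower bounds on the performance of polynomial-time algorithms for
sparse linear regression. arXiv:1402.1918.

\bibitem{ZM} Q. Zhou and S. Min (2015). Uncertainty quantification
under group sparsity. arXiv:1507.01296.

\end{thebibliography}

\end{document}
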